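\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\com}{\mathrm{com}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{One latent bit makes large-margin structured prediction hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without latent variables, a large margin and efficient exact inference are enough to learn a structured predictor in polynomial time. With latent variables, the usual objectives are non-convex, and it is natural to ask whether a better formulation could restore this guarantee when the latent space is small. We show that none can. Assuming only injective one-way functions, we construct a model with a single latent bit, an inverse-polynomial margin, and polynomial-time exact inference for every parameter vector, on which no polynomial-time learner predicts correctly with non-negligible probability. The learner may output any kind of predictor. For subexponentially secure functions, the lower bound is exponential in a power of the inverse margin. Earlier superpolynomial lower bounds against unrestricted predictors required a growing number of latent states. We complement this with an algorithm: if the outputs are generated by a dynamic program, as in tagging and parsing, then models with polylogarithmically many latent states can be learned in quasi-polynomial time under any distribution.
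\end{abstract}

\section{Introduction}

Structured predictors map an input to a combinatorial object, such as a tag sequence, a parse tree or a matching, by maximizing a linear score \cite{Collins02,Taskar03,Tsochantaridis05}. A basic principle of the area is that learning reduces to inference. If the data can be separated with a margin and the highest-scoring output can be computed efficiently, then the structured perceptron learns in polynomial time, however large or intricate the output space is \cite{Collins02}.

Many models also contain a variable that is never annotated, and it often takes very few values. For example, an object detector may choose among a handful of viewpoints, or between a template and its mirror image \cite{Felzenszwalb10}. Latent structural SVMs \cite{Yu09} and hidden conditional random fields \cite{Quattoni07} handle such variables by local optimization of a non-convex objective. Generalization bounds are available \cite{McAllester11,Bello18}. In particular, Bello and Honorio \cite{Bello18} relate the non-convex objective to the distortion under Gaussian perturbations, and give a sampled objective that can be evaluated in polynomial time when the latent space is small. They also suggest that non-convexity is necessary, because convex relaxations loosen their bound. This leaves the computational question open: for a small latent space, does learning still reduce to inference?

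What is known comes from intersections of $k$ halfspaces, which are predictors with two outputs and $k$ latent states. Finding a good predictor \emph{of the same form} is NP-hard for $k=2$ \cite{Blum92,Khot11}. This does not exclude convex formulations in a larger feature space. Indeed, such a formulation runs in quasi-polynomial time for constant $k$ and inverse-polynomial margin \cite{Klivans08}. Against unrestricted predictors, superpolynomial hardness is known for polynomially many halfspaces under lattice assumptions \cite{Klivans09}, for $\omega(\log\log \ell)$ halfspaces in dimension $\ell$ under stronger ones \cite{Tiegel24}, and for $\omega(1)$ halfspaces assuming local pseudorandom generators \cite{Daniely21}. For constant $k$, these lower bounds are only polynomial. Recent algorithms handle special distributions \cite{Diakonikolas25}, many halfspaces \cite{Patel26}, or the absence of a margin \cite{Alman26}. None of these works treats exponentially large output spaces.

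\paragraph{Contributions.}
We show that learning does not reduce to inference, even with two latent states (Theorem~\ref{thm:hard}). To our knowledge, this is the first superpolynomial lower bound against unrestricted predictors for noiseless large-margin models with tractable inference and a constant number of latent states. The number two is optimal. The latent bit only changes the sign of a fixed block of features, and revealing it during training makes the problem easy. The assumption is generic, namely that some injective function is one-way.

Second, we identify a common structure that avoids the exponential lower bound. For outputs generated by a dynamic program, we give a beam search whose pruning decisions are learned by a perceptron, and we prove a quasi-polynomial bound on its mistakes and running time (Theorem~\ref{thm:dp}). The best previous guarantee that we know of for these models comes from guessing the latent states, and is exponential in the squared inverse margin.

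We do not settle whether intersections of two halfspaces with a margin can be learned in polynomial time. Our hard model has exponentially many outputs, and Theorem~\ref{thm:dp} shows that a lower bound of this strength is impossible with polynomially many.

\section{Background}

We mostly follow the notation of \cite{Bello18}. An input $x\in\X$ has a finite set $\Y_x$ of feasible outputs. The latent space $\H$ has $k$ elements. A known feature map $\Phi(x,y,h)\in\R^\ell$ and a parameter $\vw\in\R^\ell$ define the decoder
\begin{align}\label{eq:inference}
f_{\vw}(x)=\argmax_{(y,h)\in\Y_x\times\H}\Phi(x,y,h)\cdot\vw .
\end{align}
\emph{Exact inference} means finding a maximizer in eq.~\eqref{eq:inference}. The margin of an output $y$ over a pair $(y',h')$ is
\[
m(x,y,y',h',\vw)=\max_{h\in\H}\Phi(x,y,h)\cdot\vw-\Phi(x,y',h')\cdot\vw .
\]
A distribution or sequence of examples is \emph{$(\gamma,B)$-separable} if all feature vectors have Euclidean norm at most $\gamma$, and some $\vw^*$ with $\norm{\vw^*}_2\le B$ satisfies $m(x,y,y',h',\vw^*)\ge1$ for every example $(x,y)$, every $y'\ne y$ and every $h'$. We write $\Gamma=\max\{2,\lceil 2\gamma B\rceil\}$ for the inverse normalized margin.

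A learner receives independent examples $(x,y)$, without latent states, and then predicts the output of a fresh input. Its running time includes both training and prediction. In the online setting, examples arrive in an arbitrary order and we count wrong predictions. A mistake bound gives a learner for every distribution, with polynomial overhead \cite{Littlestone89}.

\paragraph{Perceptrons with latent variables.}
The following standard consequences of the perceptron bound are our baselines.

\begin{claim}\label{clm:perceptron}
Consider a $(\gamma,B)$-separable sequence, and allow one call to exact inference per example.
\begin{enumerate}
\item[(a)] If each correct output $y$ is revealed together with a state $h^*$ that maximizes $\Phi(x,y,h)\cdot\vw^*$, then the perceptron makes at most $\Gamma^2$ mistakes.
\item[(b)] If only $y$ is revealed, then a randomized learner makes at most $(\Gamma^2+1)k^{\Gamma^2}$ mistakes in expectation.
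\end{enumerate}
\end{claim}

The next section shows that an exponential gap between these two cases is unavoidable.

\section{Learning with one latent bit and exact inference}

\begin{assumption}[Injective one-way function]\label{asm:owf}
There are a polynomial-time function $f$, injective on each $\{0,1\}^\lambda$, and a bound $T=T(\lambda)$ with $\lambda^{\omega(1)}\le T\le2^\lambda$, such that for all large $\lambda$, no circuit of size $T$ recovers a uniform $s\in\{0,1\}^\lambda$ from $f(s)$ with probability greater than $1/T$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{asm:owf}, there is a constant $c>0$ with the following property. For every large $\lambda$ there are a model with $\H=\{-1,+1\}$ and a family of distributions $D_\kappa$, indexed by strings $\kappa$ of length $\poly(\lambda)$, such that:
\begin{enumerate}
\item[(i)] The dimension $\ell$ and the lengths of inputs and outputs are $\poly(\lambda)$. The vector $\Phi(x,y,-1)$ is obtained from $\Phi(x,y,+1)$ by negating a fixed set of coordinates.
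\item[(ii)] Deterministic polynomial-time algorithms, which are not given $\kappa$, decide membership in $\Y_x$, compute $\Phi$, and perform exact inference for every $x\in\X$ and every rational $\vw\in\R^\ell$. Exact inference remains polynomial if $h$ is fixed or if the correct output is excluded.
\item[(iii)] Every $D_\kappa$ is $(\gamma,B)$-separable with $\gamma,B\le\poly(\lambda)$.
\item[(iv)] For uniform $\kappa$, every learner that is a randomized circuit of size at most $T^c$ predicts the output of a fresh example from $D_\kappa$ with probability at most $T^{-c}$.
\end{enumerate}
In particular, no polynomial-time learner has non-negligible accuracy. If $T=2^{\lambda^{\Omega(1)}}$, then learning requires time $\exp(\Gamma^{\Omega(1)})$.
\end{theorem}

(See Appendix~\ref{app:proofs} for detailed proofs.)

The proof has three ingredients. The first is an inequality that is informative only if one knows a sign. Let $W$ be a hidden set of $q$ indices, let $g_\alpha$ be independent, centered, subgaussian variables of unit variance, and let $t=\sum_{\alpha\in W}g_\alpha$. If $\tau$ is somewhat larger than $\sqrt q$, then with overwhelming probability
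\begin{align}\label{eq:key}
\max_{h\in\{-1,+1\}}\Big(h\tau\sum_{\alpha\in W}g_\alpha-\sum_{\alpha\ne\beta\in W}g_\alpha g_\beta\Big)=\tau|t|-t^2+\sum_{\alpha\in W}g_\alpha^2\ \ge\ \frac q2 .
\end{align}
For each $h$, the expression is linear in the indicator of $W\times W$, which will be the true parameter. The maximizing sign would reveal information about $W$. The inequality itself reveals essentially none, because it is equally likely to hold for every set of size $q$.

The second ingredient is a family of \emph{decoy} outputs that prevents the learner from using an arbitrary set in place of $W$. A parameter that is concentrated on few coordinates selects a decoy, unless many of those coordinates lie in $W\times W$. A parameter that is spread out loses the advantage in eq.~\eqref{eq:key}, unless it is correlated with the variables $g_\alpha$.

The third ingredient makes inference efficient. We generate both $W$ and the $g_\alpha$ from list-decodable codes, and the input contains one-way images of the encoded messages. Whenever a hidden object affects the maximizer for some $\vw$, it can be decoded from $\vw$ and recognized from its image. Thus inference is exact although the inference algorithm holds no secret.

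Hiding a distant point in a convex body is a classical source of oracle lower bounds \cite{Brieden01}. Dobzinski and Vondr\'ak \cite{Dobzinski12} used list decoding to turn oracle lower bounds for submodular optimization into computational ones. Combining a code with a one-way image is the idea behind fuzzy commitments \cite{Juels99}. Our construction builds on these ideas.

\begin{remark}
For the $0/1$ distortion, part (ii) allows exact polynomial-time evaluation of the margin re-scaling objective of \cite{Yu09} and of the slack re-scaling objective of \cite{Bello18}. By part (iii), their loss terms vanish at a parameter of polynomial norm, and by part (i), $\log|\Y_x\times\H|$ is polynomial. Hence cheap evaluation and margin-based generalization bounds do not imply efficient learning. Part (iv) applies to every efficient method, including convex relaxations, sampled losses and overparameterized models.
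\end{remark}

\section{Learning with few latent states and decomposable outputs}

In applications, inference is often efficient because it is a dynamic program. We now show that this extra structure helps with learning.

\begin{assumption}[Decomposable outputs]\label{asm:dp}
Each input $x$ comes with an ordered list of \emph{items}, the last of which is the \emph{root}, and at most $N$ \emph{rules}. A rule produces an item from zero, one or two earlier items. A \emph{derivation} of an item consists of a rule that produces it, together with a derivation of each item that the rule uses. The set $\Y_x$ consists of the derivations of the root, and every item occurs in some output. Vectors $\phi(x,e,h)$ are given such that $\Phi(x,y,h)$ is their sum over all occurrences of rules $e$ in $y$.
\end{assumption}

We extend $\Phi$ to derivations $z$ of any item by the same sum, and write $s_{z,h}=\Phi(x,z,h)\cdot\vw$, regarded as a linear form in an unknown $\vw$. By rescaling $\Phi$ we assume $B=1$.

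\paragraph{A learnable pruning rule.}
Each part of the correct output is the best derivation of its item under the winning latent state. Among $2k$ derivations of one item, at most $k$ can be best under some state. It is therefore possible to discard one without knowing which state wins. To learn this decision we use Newman's rational approximation of the sign function \cite{Newman64} and clear denominators, as in \cite{Beigel95,Klivans08}. Let
\[
\omega(t)=\prod_{i=0}^{\lceil\log_2\Gamma\rceil}(t+2^i)^{2\lceil\log_9(8k)\rceil},
\qquad
\theta(t)=\frac{\omega(t)}{\omega(t)+\omega(-t)} .
\]
We use two kinds of \emph{contests}. In an \emph{inner} contest among $2k$ distinct derivations $z_j$ of one item, and in a \emph{final} contest between two distinct outputs $z_1,z_2$, we respectively set
\[
\pi_j=\sum_{h}\prod_{i\ne j}\theta(s_{z_j,h}-s_{z_i,h})
\qquad\text{and}\qquad
\pi_j=\sum_{h}\prod_{h'}\theta(s_{z_j,h}-s_{z_{3-j},h'}) .
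\]
A \emph{comparison} is an unordered pair of scores whose difference appears in these formulas. Let $Q$ be the product of $\omega(t)+\omega(-t)$ over the comparisons of the contest, where $t$ is the difference of the two scores. Let $\bar\pi$ be the average of the $\pi_j$. Then
\[
R_j=Q\,(\pi_j-\bar\pi)
\]
is a polynomial in $\vw$ of degree at most $\Delta=O(k^3\log(2k)\log\Gamma)$, and $\sum_jR_j=0$. We identify $R_j$ with its vector of coefficients.

\paragraph{The algorithm.}
The learner keeps a vector $\Theta$, initially zero, indexed by the monomials of degree at most $\Delta$. A contest discards a candidate that minimizes $\Theta\cdot R_j$. On each input:
\begin{enumerate}
\item Visit the items in order. For each item, form all derivations from its rules and the derivations retained for earlier items. While at least $2k$ remain, run an inner contest among any $2k$ of them.
\item Run final contests among the retained outputs until one remains, and predict it.
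\item After a mistake, find a contest that discarded a candidate $z_j$ occurring in the correct output as a subderivation (possibly the whole output). Add its $R_j$ to $\Theta$.
\end{enumerate}
The last step resembles the early update of Collins and Roark \cite{Collins04}. Here the polynomials $R_j$ remove the need to observe or impute a latent state.

\begin{theorem}\label{thm:dp}
Under Assumption~\ref{asm:dp}, on every $(\gamma,B)$-separable sequence the above algorithm makes at most
\[
\exp\!\big(O\big(k^3\log(2k)\,\log\Gamma\,\log(\ell\Gamma)\big)\big)
\]
mistakes. The number of arithmetic operations per example is at most $N$ times a quantity of the same form.
\end{theorem}

The bound does not depend on the number of outputs. It is quasi-polynomial when $\Gamma$ is polynomial and $k$ is polylogarithmic in $\ell$.

\section{Examples}

\paragraph{Examples for Assumption~\ref{asm:owf}.}
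Any one-way permutation suffices. Standard candidates for injective one-way functions come from the discrete logarithm problem.

\paragraph{Examples for Assumption~\ref{asm:dp}.}
For sequence tagging, the items are pairs of a position and a tag. For context-free parsing in Chomsky normal form, they are labeled spans. For cardinality-constrained sets with additive features, an item records how many elements have been examined and how many have been selected. In each case we add a root if needed and delete unused items. An explicit list of outputs is the case of a single item with one rule per output. The last case contains the classical open problem.

\begin{claim}[Intersections of halfspaces]\label{clm:halfspaces}
Let $w_1,\dots,w_k$ be unit vectors, and suppose that $\norm{x}_2\le1$ and $|w_h\cdot x|\ge\rho$ for all inputs $x$ and all $h$. The intersection of the halfspaces $w_h\cdot x>0$ is a $(1,\sqrt k/\rho)$-separable model with two outputs and $k$ latent states.
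\end{claim}

Thus a polynomial bound in Theorem~\ref{thm:dp} for $k=2$ would learn intersections of two halfspaces with a margin in polynomial time, a question discussed in \cite{Diakonikolas25}. Under the assumptions of \cite{Daniely21}, the exponent must grow with $k$.

\paragraph{Future directions.}
The output space in Theorem~\ref{thm:hard} is designed for the reduction. It would be interesting to classify familiar spaces that are not covered by Theorem~\ref{thm:dp}, especially permutations and non-projective spanning trees. We have not optimized the power of $\Gamma$ in the lower bound, and we do not know whether injectivity can be removed from Assumption~\ref{asm:owf}.

\appendix
\section{Detailed Proofs}\label{app:proofs}

For matrices, $\norm{\cdot}_1$ is the sum of the absolute values of the entries, $\norm{\cdot}_F$ is the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the entrywise inner product.

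\subsection{Proof of Theorem~\ref{thm:hard}}

We state the published tools, define the model, prove four lemmas, and then prove the theorem. Throughout, $\lambda$ is sufficiently large.

\paragraph{Tools.}
Call two distributions or oracles \emph{indistinguishable} if, for some constant $c'>0$, circuits of size $T^{c'}$ distinguish them with advantage at most $T^{-c'}$.

\begin{fact}[\cite{HILL99,GGM86,GL89}]\label{fact:crypto}
Under Assumption~\ref{asm:owf}, there are the following polynomial-time functions, where $\xi$ and $\rho$ are strings of length $\poly(\lambda)$.
\begin{enumerate}
\item[(a)] A function $F_\xi:\{0,1\}^\lambda\to\{0,1\}^\lambda$ that, for uniform $\xi$, is indistinguishable as an oracle from a random function.
\item[(b)] An injective function $\com(\xi,\rho)$ such that $(\xi,\com(\xi,\rho))$ and $(\xi,\com(\xi',\rho))$ are indistinguishable for independent uniform $\xi,\xi',\rho$.
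\end{enumerate}
\end{fact}

For part (b), let $\rho$ consist of pairs $(\rho_i,\rho_i')$ of $\lambda$-bit strings, and encode the $i$-th bit of $\xi$ as $(f(\rho_i),\rho'_i,\xi_i\oplus\ip{\rho_i}{\rho'_i})$, with the inner product taken modulo two. Injectivity follows from that of $f$, and indistinguishability from the Goldreich--Levin theorem.

\begin{fact}[\cite{Sudan97,STV01}]\label{fact:code}
For every $\eta\in(0,1)$ there is a code $C:\{0,1\}^\lambda\to\{-1,1\}^M$, where $M=\poly(\lambda/\eta)$ is a power of four, with the following property. In deterministic time $\poly(\lambda/\eta)$ one can compute $C$ and, given $z\in\{-1,1\}^M$, list all $s$ with $\ip{C(s)}{z}\ge\eta M$.
\end{fact}

This is a Reed--Solomon code over a field of size $\sqrt M$ concatenated with the Hadamard code.

\paragraph{Parameters.}
The secret is $\kappa=(\xi,\rho)$. Let $u$ be the smallest power of two that is at least $\max\{\lambda,|\kappa|\}$. Set
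\[
A=u^3,\qquad q=u^{18},\qquad \tau=u\sqrt q,\qquad b=u\tau=u^{11},\qquad \delta=\frac1{48\,buq}.
\]
Take $C$ and $M$ from Fact~\ref{fact:code} with $\eta=\delta^2/4$. Set $L=6A^2M^3$, and let $d$ be the least integer with $u^d>2L$. Since $L=\poly(u)$, the number $d$ is bounded by a constant. Let $V=\F_q^{d+1}$, so that $L<|V|\le\poly(\lambda)$.

We encode $\kappa$ with the Parvaresh--Vardy code \cite{PV05}. Fix an irreducible polynomial $I\in\F_q[X]$ of degree $u$. Let $p$ be the polynomial of degree less than $u$ whose coefficients are the bits of $\kappa$, and put $p_i=p^{u^i}\bmod I$. Define
\[
W=W_\kappa=\{(\chi,p_0(\chi),\dots,p_{d-1}(\chi)):\chi\in\F_q\}\subseteq V .
\]
Thus $|W|=q$.

\paragraph{Inputs.}
For a nonce $\nu\in\{0,1\}^\lambda$, let $s=F_\xi(\nu)$ and $a=C(s)$. For a table $E=(e_\alpha)_{\alpha\in V}$ of vectors in $\{-1,1\}^M$, let
\[
g_\alpha=\ip{a}{e_\alpha}/\sqrt M,\qquad t=\sum_{\alpha\in W}g_\alpha .
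\]
A family of ordered pairs $(\alpha,\beta)$ is \emph{disjoint} if all of its endpoints are distinct. Call $E$ \emph{regular} for $(\kappa,\nu)$ if:
\begin{enumerate}
\item[(R1)] $|g_\alpha|\le u$ for all $\alpha\in V$, $\ |t|\le\tau$, and $\sum_{\alpha\in W}g_\alpha^2\ge q/2$.
\item[(R2)] $\norm{\sum_{\alpha\in J}\pm e_\alpha}_2\le u(|J|+M)$ for all $J\subseteq V$ and all choices of signs.
\item[(R3)] $\norm{\sum_{(\alpha,\beta)\in J}\pm e_\alpha e_\beta^\top}_F\le u(|J|+M^2)$ for all disjoint families $J$ and all choices of signs.
\end{enumerate}
The input space $\X$ consists of the tuples
\[
x=(\com(\kappa),\ \nu,\ f(s),\ E)
\]
with $E$ regular. By injectivity, $x$ determines $\kappa$ and $s$. To draw from $D_\kappa$, choose $\nu$ uniformly, choose $E$ uniformly among the regular tables, and label $x$ with $s$.

\paragraph{Outputs and features.}
Feature vectors belong to $\R\times\R^{V\times V}$. For a matrix $Z$, let $Z^h$ be $Z$ with its diagonal multiplied by $h$. Let $G$ have diagonal entries $\tau g_\alpha$ and off-diagonal entries $-g_\alpha g_\beta$. By (R1), its entries have absolute value at most $b$. The set $\Y_x$ is the disjoint union of four types of outputs. All but the first are called decoys.
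\begin{enumerate}
\item The \emph{secret} output $s$, with features $\frac1{2bq^2}(-q/4,\ G^h)$.
\item The \emph{null} output, with features $0$.
\item A \emph{dense} output for each $Z\in\{-1,0,1\}^{V\times V}$, with features $(-q^2,Z^h)$.
\item A \emph{sparse} output for each $Z\in\{-1,0,1\}^{V\times V}$ that has at most $L$ nonzero entries, at most $A^2$ of which lie in $W\times W$. Its features are $(-A^2,Z^h)$.
\end{enumerate}
All features are rational, because $M$ and $q$ are perfect squares.

The first lemma follows the list recovery argument of \cite{GUV09}.

\begin{lemma}\label{lem:sparse}
There is a deterministic polynomial-time algorithm that, given $\com(\kappa)$ and a set $J\subseteq V\times V$ with $|J|\le L$, returns either $\kappa$ or ``fail''. It returns $\kappa$ whenever $|J\cap(W\times W)|>A^2$.
\end{lemma}

\begin{proof}
Let $V_J$ be the set of endpoints of pairs in $J$. Since $|V_J|\le2L<u^d$, linear algebra gives a nonzero polynomial $P(Y_0,\dots,Y_{d-1})$ over $\F_q$, of degree less than $u$ in each variable, that vanishes on the last $d$ coordinates of every element of $V_J$.

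Suppose that $|J\cap(W\times W)|>A^2$. Then $|V_J\cap W|>A$, so the univariate polynomial $P(p_0,\dots,p_{d-1})$ has more than $A$ roots. Its degree is at most $du^2\le A$, so it is zero. Reducing modulo $I$, we see that $p$ is a root of
\[
P^*(Y)=P(Y,Y^u,\dots,Y^{u^{d-1}})
\]
in the field $\F_q[X]/(I)$. The polynomial $P^*$ is nonzero by uniqueness of base-$u$ expansions, and its degree is less than $u^d$. In characteristic two, constructing $I$ and finding the roots of $P^*$ take deterministic polynomial time \cite{Shoup90,Berlekamp70}. The algorithm checks every root that encodes a string against $\com(\kappa)$. By injectivity, only $\kappa$ can pass.
\end{proof}

\begin{lemma}\label{lem:soft}
There is a deterministic polynomial-time algorithm that, given $f(s)$ and $z\in\mathbb{Q}^M$, returns either $s$ or ``fail''. It returns $s$ whenever $|\ip{C(s)}{z}|>\delta\sqrt M\norm{z}_2$.
\end{lemma}

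\begin{proof}
For $r\ge0$, let $z^{(r)}$ have entries $\sign(z_i)\mathbf 1[|z_i|>r]$. There are at most $M+1$ such vectors. For each of them and for its negative, replace the zeros either all by $+1$ or all by $-1$. Decode the resulting words by Fact~\ref{fact:code}, and check every candidate against $f(s)$.

For the analysis, we may assume that $\norm z_2=\sqrt M$ and $\ip az>\delta M$, where $a=C(s)$. We have $z=\int_0^\infty z^{(r)}\,dr$, and
\[
\int_{2/\delta}^\infty\norm{z^{(r)}}_1\,dr\le\sum_i|z_i|\,\mathbf 1[|z_i|>2/\delta]\le\frac{\delta M}2 .
\]
Hence some $r\le2/\delta$ satisfies $\ip a{z^{(r)}}\ge\delta^2M/4=\eta M$. Since $z^{(r)}$ is the average of its two completions, one of them has inner product at least $\eta M$ with $a$.
\end{proof}

\begin{lemma}\label{lem:regular}
For every $(\kappa,\nu)$, a uniform table is regular with probability at least $1-e^{-u/10}$.
\end{lemma}

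\begin{proof}
The $g_\alpha$ are independent normalized sums of random signs, with $\E g_\alpha^2=1$ and $\E g_\alpha^4\le3$. By Hoeffding's inequality, the first two conditions in (R1) fail with probability at most $2(|V|+1)e^{-u^2/2}$. The lower-tail inequality for sums of independent nonnegative variables bounds the failure probability of the third by $\exp(-(q/2)^2/(6q))=e^{-q/24}$.

Let $e,e'$ be independent uniform sign vectors. For a unit vector $v$, we have $\E\exp(\ip ve/2)\le e^{1/8}\le2$. Now let $P$ be a matrix with $\norm P_F=1$ and singular values $\sigma_i$, and let $\zeta$ be a standard Gaussian vector. Using $\cosh r\le e^{r^2/2}$ twice,
\begin{align*}
\E\exp(e^\top Pe'/2)&\le\E\exp(\norm{P^\top e}_2^2/8)=\E\exp(e^\top P\zeta/2)\\
&\le\E\exp(\norm{P\zeta}_2^2/8)=\prod_i(1-\sigma_i^2/4)^{-1/2}\le(3/4)^{-1/2}\le2 .
\end{align*}
Put $K=M$ for (R2) and $K=M^2$ for (R3). In both cases, a fixed signed family of size $j$ gives a sum of $j$ independent vectors in $\R^K$. Take a $1/2$-net of the unit sphere with at most $5^K$ points. If the sum has norm greater than $u(j+K)$, then its inner product with some net point exceeds $u(j+K)/2$. By Markov's inequality, this has probability at most $5^K2^je^{-u(j+K)/4}$. There are at most $(2|V|^2)^j$ signed families of size $j$. So each condition fails with probability at most
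\[
(5e^{-u/4})^K\sum_{j\ge1}(4|V|^2e^{-u/4})^j\le e^{-u/5},
\]
because $|V|=\poly(u)$. Adding the bounds proves the lemma.
\end{proof}

The next lemma is the main step. It shows that a parameter which selects the secret output must reveal $\kappa$ or $s$.

\begin{lemma}\label{lem:extract}
Let $x\in\X$, let $\vw=(w_0,U)$ be rational, and let $J$ be the positions of $L$ largest entries of $U$ in absolute value. Suppose that $|J\cap(W\times W)|\le A^2$ and that, for some $h$, the secret output has a strictly higher score than every decoy. Then $s$ can be computed from $(x,\vw)$ in deterministic polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1: the parameter is spread out.}
Let $U_J$ be the restriction of $U$ to $J$. Every signed matrix supported on $J$ is a feasible sparse output. So the score $\sigma$ of the secret output satisfies
\begin{align}\label{eq:beats}
\sigma=\frac{\ip{G^h}U-qw_0/4}{2bq^2}>\max\big\{0,\ \norm U_1-q^2w_0,\ \norm{U_J}_1-A^2w_0\big\}.
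\end{align}
If $w_0\le0$, then $\sigma\le\norm U_1+q^2|w_0|$, contradicting eq.~\eqref{eq:beats}. We may therefore rescale to $w_0=1$. Now $\sigma\le\norm U_1/(2q^2)$, and eq.~\eqref{eq:beats} gives, in turn,
\[
\norm U_1<2q^2,\qquad\sigma<1,\qquad\norm{U_J}_1<2A^2 .
\]
Let $U'=U-U_J$. Its entries have absolute value at most $\mu=2A^2/L=1/(3M^3)$. Since $\sigma>0$ and $2A^2b=2u^{17}\le q/8$, we have
\begin{align}\label{eq:remaining}
\ip{G^h}{U'}>q/4-2A^2b\ge q/8 .
\end{align}

\emph{Step 2: a list of vectors to decode.}
Split $U'$ as follows. Remove its diagonal. Then remove every row whose $\ell_1$ norm exceeds $M^{-2}$. From what is left, remove every column whose $\ell_1$ norm exceeds $M^{-2}$. Regard each removed piece as a vector $v\in\R^V$. The pieces occupy disjoint entries of $U'$, so there are at most $1+2q^2M^2\le3q^2M^2$ of them. The remaining matrix $U''$ has zero diagonal, and all its rows and columns have $\ell_1$ norm at most $M^{-2}$. Define
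\[
z_v=\sum_\alpha v_\alpha e_\alpha,\qquad P=\sum_{\alpha,\beta}U''_{\alpha\beta}\,e_\alpha e_\beta^\top .
\]
The algorithm applies Lemma~\ref{lem:soft} to every $z_v$ and to every row $P_i$ of $P$. Suppose that all these calls fail. Then each of these vectors $z$ satisfies
\begin{align}\label{eq:uncorrelated}
|\ip az|\le\delta\sqrt M\norm z_2 .
\end{align}
We will contradict eq.~\eqref{eq:remaining}.

\emph{Step 3: the removed pieces.}
Write $v=\int_0^\mu v^{(r)}dr$ as in Lemma~\ref{lem:soft}, and apply (R2) to each $v^{(r)}$. This gives $\norm{z_v}_2\le u(\norm v_1+M\mu)$. By eq.~\eqref{eq:uncorrelated},
\[
\Big|\sum_\alpha v_\alpha g_\alpha\Big|=\frac{|\ip a{z_v}|}{\sqrt M}\le\delta u(\norm v_1+M\mu).
\]
The contribution of a piece to $\ip{G^h}{U'}$ is $\sum_\alpha v_\alpha g_\alpha$ multiplied by $h\tau$ for the diagonal, or by $-g_\beta$ for row or column $\beta$. These multipliers have absolute value at most $b$. Thus the pieces together contribute at most
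\[
b\,\delta u\,(2q^2+3q^2M^3\mu)=3b\delta uq^2 .
\]

\emph{Step 4: the remaining matrix.}
The matrix with entries $M^2|U''_{\alpha\beta}|$ is doubly substochastic. By the Birkhoff--von Neumann theorem, it is a convex combination of partial permutation matrices. These are supported within the support of $U''$, and on average they have $M^2\norm{U''}_1$ nonzero entries. A partial permutation with no fixed point is a union of directed paths and cycles, so its pairs split into three disjoint families. Applying (R3) with the signs of $U''$, we obtain
\[
\norm P_F\le M^{-2}\,u\,\big(M^2\norm{U''}_1+3M^2\big)\le3uq^2 .
\]
By eq.~\eqref{eq:uncorrelated} and the Cauchy--Schwarz inequality,
\[
|\ip{G^h}{U''}|=\frac{|a^\top Pa|}M\le\frac1M\sum_{i=1}^M|\ip a{P_i}|\le\frac\delta{\sqrt M}\sum_{i=1}^M\norm{P_i}_2\le\delta\norm P_F\le3\delta uq^2 .
\]
Together with Step 3, this gives $\ip{G^h}{U'}\le6b\delta uq^2=q/8$, which contradicts eq.~\eqref{eq:remaining}.
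\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Part (i) is immediate from the construction, with $\ell=1+|V|^2$.

\emph{Part (ii).}
A proposed secret output is checked by applying $f$, and its features are then computed from $s$ and $E$. To check a sparse output, verify its support size and apply Lemma~\ref{lem:sparse} to its support. If the call fails, the output is feasible. Otherwise we know $W$ and check the constraint directly. The features of decoys are explicit.

For inference, fix $h$ and $\vw=(w_0,U)$. A best dense output has $Z^h=\sign(U)$. Let $J$ be as in Lemma~\ref{lem:extract}, and apply Lemma~\ref{lem:sparse} to $J$. There are two cases.
\begin{itemize}
\item The call returns $\kappa$. We compute $W$ and $s=F_\xi(\nu)$. To find a best sparse output, keep only the $A^2$ largest entries of $|U|$ inside $W\times W$, and select $L$ largest entries among these and the entries outside $W\times W$. We then compare the best outputs of all four types.
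\item The call fails. Then $|J\cap(W\times W)|\le A^2$, so $Z^h=\sign(U_J)$ defines a best sparse output, and we know a best decoy. Run the algorithm of Lemma~\ref{lem:extract}, skipping it if $w_0\le0$. If it finds $s$, compare $s$ with that decoy. If it does not, then by the lemma the decoy is a maximizer.
\end{itemize}
In both cases we also find a best decoy, which solves inference with the correct output excluded. Trying both values of $h$ solves eq.~\eqref{eq:inference}.

\emph{Part (iii).}
Let $\vw=(1,\mathbf 1_{W\times W})$. Dense outputs have score at most $-q^2+q^2=0$, sparse outputs have score at most $-A^2+A^2=0$, and the null output has score $0$. By (R1), eq.~\eqref{eq:key} holds. So for the better choice of $h$, the secret output has score at least
\[
\frac{q/2-q/4}{2bq^2}=\frac1{8bq}.
\]
Thus $\vw^*=8bq\,\vw$ has margin at least one. We may take $B=16bq^2$ and $\gamma=q^2+|V|$.

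\emph{Part (iv).}
Consider a learner of size at most $T^c$. It uses $n\le T^c$ training examples. We change its experiment in four steps.
\begin{enumerate}
\item Draw all $n+1$ tables uniformly, without conditioning on regularity. By Lemma~\ref{lem:regular}, the success probability changes by at most $(n+1)e^{-u/10}$. Now $W$ plays no role, and the examples can be generated efficiently from $\com(\kappa)$ and oracle access to $F_\xi$.
\item Replace $\com(\xi,\rho)$ by $\com(\xi',\rho)$ for an independent $\xi'$. Fact~\ref{fact:crypto}(b) bounds the change.
\item Replace $F_\xi$ by a random function. The key $\xi$ no longer appears elsewhere, so Fact~\ref{fact:crypto}(a) bounds the change.
\item Choose the $n+1$ strings $s$ independently and uniformly. This matters only if two nonces coincide, which has probability at most $(n+1)^22^{-\lambda}$.
\end{enumerate}
In the last experiment, the learner must recover a uniform $s$ from $f(s)$ and independent, efficiently samplable data. By Assumption~\ref{asm:owf}, it succeeds with probability at most $1/T$, provided that $T^c\poly(\lambda)\le T$.

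All reductions above have size $T^{O(c)}\poly(\lambda)$. Recall that $T$ is superpolynomial and that $u\ge\lambda\ge\log_2T$. For a sufficiently small constant $c$, the total success probability is therefore at most $T^{-c}$. The last assertion of the theorem follows from $\Gamma\le\poly(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}

We first show that a correct candidate always has a positive polynomial.

\begin{lemma}\label{lem:contest}
Let $(x,y)$ be an example with margin at least one under $\vw^*$, where $\norm{\vw^*}_2\le1$. If the candidate $z_j$ of a contest is a subderivation of $y$, then $R_j(\vw^*)\ge1/4$.
\end{lemma}

\begin{proof}
Since $\omega\ge0$ and $\omega(|t|)\ge1$, we have $Q\ge1$, $\theta\in[0,1]$ and $\theta(t)+\theta(-t)=1$. For $t\in[1,\Gamma]$, choose $i$ with $2^i\le t\le2^{i+1}$. The ratio $|t-2^i|/(t+2^i)$ is at most $1/3$, and the corresponding ratios for the other factors of $\omega$ are at most $1$. Hence $\omega(-t)\le\omega(t)/(8k)$, and
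\begin{align}\label{eq:theta}
\theta(t)\ge1-\frac1{8k},\qquad\theta(-t)\le\frac1{8k}\qquad\text{for }t\in[1,\Gamma].
\end{align}
Evaluate all scores at $\vw^*$, and let $h^*$ maximize $s_{y,h}$.

In an inner contest, replacing one occurrence of $z_j$ in $y$ by another candidate $z_i$ gives a different output. By additivity and the margin condition, $s_{z_j,h^*}-s_{z_i,h^*}\in[1,\Gamma]$. So eq.~\eqref{eq:theta} gives $\pi_j\ge1-2k/(8k)=3/4$. For each $h$, consider a random tournament with independent edges in which $i$ beats $i'$ with probability $\theta(s_{z_i,h}-s_{z_{i'},h})$. At most one player beats all others, so
\[
\sum_i\prod_{i'\ne i}\theta(s_{z_i,h}-s_{z_{i'},h})\le1 .
\]
Summing over $h$ gives $\bar\pi\le k/(2k)=1/2$. Thus $\pi_j-\bar\pi\ge1/4$.

In a final contest, $z_j=y$, because the root cannot occur below itself. For every $h'$ we have $s_{y,h^*}-s_{z_{3-j},h'}\in[1,\Gamma]$. By eq.~\eqref{eq:theta}, the term of $\pi_j$ with $h=h^*$ is at least $7/8$. Every term of $\pi_{3-j}$ has a factor that is at most $1/(8k)$, so $\pi_{3-j}\le1/8$. Thus $\pi_j-\bar\pi\ge3/8$.

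In both cases, multiplying by $Q\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Suppose that no contest discards a subderivation of the correct output $y$. By induction on the items, all subderivations of $y$ are formed and retained, and $y$ is predicted. Therefore the update is available after every mistake.

A contest has at most $2k^3$ comparisons, and $\deg\omega=O(\log(2k)\log\Gamma)$. This gives the stated bound on $\Delta$. Two derivations of the same item can be placed in a common context to form two outputs. So the linear form in every comparison has a coefficient vector of Euclidean norm at most $\Gamma$, and of $\ell_1$ norm at most $\Gamma\sqrt\ell$.

The polynomial $Q\pi_j$ is a sum of $k$ products. Each product has one factor per comparison, equal to $\omega(t)$, $\omega(-t)$ or their sum. The $\ell_1$ norm of coefficients is submultiplicative, and each $\pm t+2^i$ has norm at most $3\Gamma\sqrt\ell$. Hence
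\[
\norm{R_j}_2\le\norm{R_j}_1\le\Lambda:=2k\,(6\Gamma\sqrt\ell)^\Delta .
\]
Let $\Theta^*$ list the values at $\vw^*$ of all monomials of degree at most $\Delta$. Then $\Theta^*\cdot R_j=R_j(\vw^*)$ and $\norm{\Theta^*}_2^2\le(\ell+1)^\Delta$.

Consider an update by $R_j$. The candidate was discarded and $\sum_iR_i=0$, so $\Theta\cdot R_j\le0$. By Lemma~\ref{lem:contest}, $\Theta^*\cdot R_j\ge1/4$. After $n$ mistakes we thus have $\norm\Theta_2^2\le n\Lambda^2$ and $\Theta^*\cdot\Theta\ge n/4$. The Cauchy--Schwarz inequality gives
\[
n\le16\Lambda^2(\ell+1)^\Delta=\exp\big(O(\Delta\log(\ell\Gamma))\big).
\]
Each rule forms at most $(2k)^2$ candidates, and each contest removes one. So an example requires $O(k^2N)$ contests, each of which takes $\poly(k)(\ell+1)^{O(\Delta)}$ arithmetic operations.
\end{proof}

\subsection{Proof of Claim~\ref{clm:perceptron}}

\begin{proof}
Start from $\vw=0$ and predict $(\hat y,\hat h)=f_{\vw}(x)$. If $\hat y\ne y$, add $v=\Phi(x,y,h^*)-\Phi(x,\hat y,\hat h)$ to $\vw$. We have $\vw\cdot v\le0$, $\vw^*\cdot v\ge1$ and $\norm v_2\le2\gamma$. As in the preceding proof, there are at most $4\gamma^2B^2\le\Gamma^2$ updates. This proves (a).

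For (b), guess $h^*$ uniformly at each update, and restart after $\Gamma^2+1$ mistakes. By (a), a run never restarts if all of its guesses, up to the first $\Gamma^2$, are right. This has probability at least $k^{-\Gamma^2}$, conditionally on the past. So the expected number of runs is at most $k^{\Gamma^2}$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:halfspaces}}

\begin{proof}
Let $\vw^*=(w_1,\dots,w_k)/\rho$ and $\Phi(x,1,h)=0$. Let $\Phi(x,0,h)$ contain $-x$ in block $h$ and zeros elsewhere. Inside the intersection, every pair $(0,h)$ has score at most $-1$. Outside it, some pair $(0,h)$ has score at least $1$. The output $1$ always has score $0$, so the margin is at least one.
\end{proof}

\end{document}
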